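# What does it cost to optimize AUC?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the ROC Curve (AUC) counts correctly ranked pairs of samples. Zhou and Skiena (2023) showed that maximizing it over linear classifiers in $\mathbb R^d$ is NP-complete when $d$ varies. For fixed $d$ they gave an $O((n_+n_-)^{d-1}\log(n_+n_-))$ algorithm, where $n_+$ and $n_-$ are the class sizes.

We give a deterministic exact algorithm that does not enumerate the pairs. Suppose there are $n$ samples and an optimal classifier misranks $k$ pairs. The algorithm takes $\tilde O(n+k)$ time in $\mathbb R^2$ and $\tilde O(n+k^2)$ time in $\mathbb R^3$. In every higher fixed dimension it takes nearly $k^{d-1}$ time once $k\ge n^{2/5}$, and nearly linear time when $k$ is small. A reduction from CNF-SAT with unbounded clause width shows that the exponent $d-1$ is conditionally optimal in every dimension, including for balanced classes. We also approximate the minimum of $1-\mathrm{AUC}$ within a factor $1+\varepsilon$ in $\tilde O(n/\varepsilon^{d-1})$ time.

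## 1 Introduction

AUC (Hanley and McNeil 1982) is the fraction of positive–negative pairs that a classifier puts in the right order. It is usually optimized through a surrogate loss. To measure what surrogates give up, Zhou and Skiena (2023) studied exact *linear AUC optimization* (LAO). Their algorithm, AUC-opt, treats each of the $N=n_+n_-$ pairs as a separate constraint and takes $O(N^{d-1}\log N)$ time. For balanced classes this is about $n^{2d-2}$.

The $N$ constraints come from only $n$ points, and a good classifier violates few of them. We show that the cost can be charged to the $k$ pairs that an optimal classifier misranks, and that the other pairs need not be formed. The table compares the bounds for balanced classes. It omits logarithmic factors and, for $d\ge4$, a factor $n^\delta$ with $\delta>0$ arbitrarily small. Here $t=\lfloor d/2\rfloor$.

| $d$ | AUC-opt | Earlier bounds in terms of $k$ | This paper |
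|---|---|---|---|
| 2 | $n^2$ | $n^2$ | $n+k$ |
| 3 | $n^4$ | $n^2+k^2$ | $n+k^2$ |
| 4 | $n^6$ | $n^2+n^{1/2}k^{11/4}$ | $n+k^3+n^{2/3}k^{4/3}$ |
| $\ge5$ | $n^{2d-2}$ | $n^2k^d$ | $n+k^{d-1}+(nk^{d-2})^{t/(t+1)}$ |

Our contributions are as follows.

- **Hardness in each fixed dimension (Theorem 1).** An $O(N^{d-1-\varepsilon})$ algorithm for any one $d\ge2$ would give an exponential speedup for CNF-SAT. The exponent of $k$ cannot be lowered either, whatever the polynomial relation between the class sizes.
- **An exact algorithm (Theorem 2).** The bounds in the last column hold unconditionally and deterministically, without knowledge of $k$. They match Theorem 1 when $d\le3$ or $k\ge n^{2/5}$. For example, with balanced classes and $k=\sqrt n$, the time in $\mathbb R^3$ is $\tilde O(n)$. AUC-opt takes about $n^4$ there, and the earlier methods about $n^2$.
- **A near-linear approximation scheme (Theorem 3).** In every fixed dimension and for every $k$, we minimize the number of misranked pairs within a factor $1+\varepsilon$ in $\tilde O(n/\varepsilon^{d-1})$ time.

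### 1.1 Related Work

**Exact optimization.** LAO is the open hemisphere problem of Johnson and Preparata (1978) on the $N$ difference vectors. For $d\ge3$, constructing their arrangement solves it in $O(N^{d-1})$ time (Edelsbrunner, O'Rourke, and Seidel 1986). The middle column of the table comes from algorithms for linear programming with violations and for Tukey depth (Matoušek 1995b; Chan 2005; Bremner et al. 2008). Its last entry is the basic form of Matoušek's bound, which range searching can refine. These methods work on an explicit list of constraints, so they spend $\Omega(N)$ time. The same holds for the relative approximation of Aronov and Har-Peled (2008).

**Geometric techniques.** Recursing into the boundary of a violated constraint is the idea behind Seidel's (1991) linear programming algorithm, and a related observation drives Clarkson's (1995). Our search for a starting point follows the multidimensional search of Megiddo (1984), as applied to separation oracles by Norton, Plotkin, and Tardos (1992) and Matoušek (1993). Our data structure combines those of Clarkson (1988) and Matoušek (1992).

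**Computational complexity results.** Munteanu, Omlor, and Phillips (2026) prove tight lower bounds for linear classification under the affine degeneracy conjecture. These transfer to LAO with a single negative sample and give $n^{d-1-o(1)}$, the square root of our bound for balanced classes. Like their reduction, ours detects an equation by two nearly opposite constraints. Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer (1973).

The choice of hypothesis needs care. The 3SUM hypothesis is false (Alman and Vassilevska Williams 2026), and refutations of the Exponential Time Hypothesis have been claimed (see the discussion in Bartlmae 2026). We therefore reduce from formulas of unbounded width. That assumption is weaker than the Strong Exponential Time Hypothesis, and we know of no refutation of it.

### 1.2 Paper outline and notations

Section 2 states the problem and the tools. Section 3 proves the lower bound, and Section 4 gives the algorithms. One data structure is deferred to the supplementary section.

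The dimension $d\ge2$ is fixed. We write $n=n_++n_-$, $N=n_+n_-$ and $t=\lfloor d/2\rfloor$. The notation $\tilde O$ hides a power of $\log n$ that may depend on $d$. The *score* of a point $x$ under $w$ is $\langle w,x\rangle$. Algorithms run on the real RAM, and the data may be degenerate or contain repeated points.

## 2 Preliminaries

**Problem 1 (LAO).** Given positive samples $x_1^+,\dots,x_{n_+}^+$ and negative samples $x_1^-,\dots,x_{n_-}^-$ in $\mathbb R^d$, find $w\in\mathbb R^d$ minimizing
$$\operatorname{loss}(w)=\#\{(i,j):\langle w,x_i^+\rangle\le\langle w,x_j^-\rangle\}=N\,(1-\mathrm{AUC}(w)).$$

We write $k^\star$ for the minimum and $k=\max\{1,k^\star\}$.

We use four published results. All of the constructions are deterministic.

**(F1) Nets and centers** (Matoušek 1995a). For $s$ points and constant $r$, a $(1/r)$-net of size $O(r\log r)$ and a $(1/r)$-approximation of constant size, with respect to halfspaces, can be found in $O(s)$ time. Take a centerpoint $c$ of a $1/(2d+2)$-approximation. It lies in the convex hull of the points, and every closed halfspace containing $c$ contains at least $s/(2d+2)$ of them. We call $c$ a *center*.

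**(F2) Cuttings** (Chazelle 1993). Given $s$ hyperplanes, one can cover space in $O(s)$ time by $O(1)$ closed, possibly unbounded simplices. The interior of each meets at most $s/2$ of the hyperplanes.

**(F3) Extreme points** (Preparata and Hong 1977; Kirkpatrick 1983). For $d\le3$, a set of $s$ points can be preprocessed in $O(s\log s)$ time for point location in the normal fan of its convex hull. A point of lowest score is then found in $O(\log s)$ time. The query reads $w$ only through signs of linear forms.

**(F4) Shallow partitions** (Matoušek 1992). Let $d\ge4$ and $2\le h<s$. A set of $s$ points can be split into classes with sizes in $[h,2h)$, each enclosed in a simplex, with the following property. A hyperplane with at most $h$ points strictly on one side crosses $O((s/h)^{1-1/t})$ of the simplices. If $s/h=O(1)$, the construction takes $O(s)$ time.

## 3 Hardness of LAO in fixed dimension

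**Problem 2 (CNF-SAT).** Decide whether a CNF formula with $\nu$ variables, and clauses of any width, is satisfiable.

The *CNF-SAT hypothesis* says that for every $\varepsilon>0$ there is a $c$ such that formulas with $\nu^c$ clauses cannot be decided in $O(2^{(1-\varepsilon)\nu})$ time.

**Lemma 1 (Width reduction; Schuler 2005).** A formula with $\nu^{O(1)}$ clauses can be replaced in $2^{o(\nu)}$ time by $2^{o(\nu)}$ formulas of width at most $\omega=\lceil\sqrt\nu\rceil$, with no more variables or clauses. It is satisfiable if and only if one of them is.

*Proof.* While some clause has more than $\omega$ literals, branch: either keep only its first $\omega$ literals, or set those literals to false. Suppose there are $\mu$ clauses. A branch makes the first move at most $\mu$ times and the second at most $\sqrt\nu$ times. Hence there are at most $(\mu+1)^{\sqrt\nu}$ leaves. ∎

**Theorem 1 (Lower bound).** Fix $d\ge2$ and positive rationals $\alpha,\beta,\gamma$ with $\gamma\le\alpha+\beta$ and $\gamma(d-1)>\max\{\alpha,\beta\}$. Consider datasets with $O(\log s)$-bit integer coordinates and
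$$n_+=\lceil s^\alpha\rceil,\qquad n_-=\lceil s^\beta\rceil,\qquad k\le s^\gamma .$$
If their optimal AUC can be computed in $O(s^{\gamma(d-1)-\varepsilon})$ time for some $\varepsilon>0$, then the CNF-SAT hypothesis is false.

Taking $\gamma=\alpha+\beta$ rules out time $O(N^{d-1-\varepsilon})$ under the hypothesis. The second condition on $\gamma$ says only that the bound exceeds the input size.

*Proof.* By Lemma 1 it suffices to handle a formula of width $\omega$. Put $D=d-1$.

**Encoding assignments.** Let $b=\lceil2\log_2\nu\rceil$. Split the variables into $\lceil\nu/b\rceil$ blocks of at most $b$ variables. Assign at most $\lceil\nu/(bD)\rceil$ blocks to each of $D$ coordinates. Give each block its own prime in $(2^b,2^{b+1})$; for large $\nu$ there are enough.

A vector $a\in\mathbb Z^D$ encodes an assignment: a block with coordinate $i$ and prime $p$ takes the low-order bits of $a_i\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $a\in\{0,\dots,U-1\}^D$, where
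$$U=2^{(b+1)\lceil\nu/(bD)\rceil}=2^{\nu/D+o(\nu)}.$$

**Encoding clauses.** A *test* consists of a vector $\ell\in\mathbb Z^D$, a modulus $\pi$ and a set $R\subseteq\{0,\dots,\pi-1\}$. The vector $a$ passes it if $\langle\ell,a\rangle\bmod\pi\in R$.

For a clause, let $\pi_i$ be the product of the primes of those blocks in coordinate $i$ that meet the clause. Put $\pi=\prod_i\pi_i$ and $\ell_i=\pi/\pi_i$. Then $\pi\le2^{(b+1)\omega}=2^{o(\nu)}$.

Modulo $\pi_i$ we have $\langle\ell,a\rangle\equiv\ell_ia_i$, and $\ell_i$ is invertible. So $\langle\ell,a\rangle\bmod\pi$ determines every variable of the clause. Let $R$ be the set of residues for which the clause is true.

Add the $D$ tests $(e_i,1,\{0\})$. Let $T$ be the total number of tests, and put $\tau=1/(2D\max\pi)$. Then $\tau\le1/2$, and $\tau(1+\|\ell\|_1)\le1$ for every test.

**The core dataset.** Let
$$A=\lceil(DU)^{\alpha/(\alpha+\beta)}\rceil,\qquad B=\lceil(DU)^{\beta/(\alpha+\beta)}\rceil .$$
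The negative samples are $je_d$ for $-B\le j\le B$. They are shared by all tests. Write $w=(v,w_d)$. For each test, each $\rho\in R$ and each $h\in\{0,\dots,A-1\}$, create two positive samples whose scores are
$$\frac{\tau w_d\pm\big(\langle\ell,v\rangle-(\rho+\pi h)w_d\big)}{\pi A}.$$

Match the pair formed by the "$+$" sample and $je_d$ with the pair formed by the "$-$" sample and $-je_d$. This matches up all $N_0$ pairs of the core. The score differences of two matched pairs are
$$\frac{\tau w_d\pm\big(\langle\ell,v\rangle-(\rho+\pi(h+Aj))w_d\big)}{\pi A}.$$
If $w_d\le0$, at most one of them is positive. Otherwise scale so that $w_d=1$. Then at least one is positive, and both are exactly when
$$\big|\langle\ell,v\rangle-\rho-\pi(h+Aj)\big|<\tau. \tag{1}$$

For a fixed test the integers $\rho+\pi(h+Aj)$ are distinct, so at most one triple $(\rho,h,j)$ satisfies (1). Therefore $\operatorname{loss}(w)\ge N_0/2-T$. Equality holds exactly when $w_d>0$ and every test has such a triple.

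Suppose $a\in\{0,\dots,U-1\}^D$ encodes a satisfying assignment. For each test, $\lfloor\langle\ell,a\rangle/\pi\rfloor$ lies in $[0,DU)$, so it has the form $h+Aj$. Thus $w=(a,1)$ attains equality.

Conversely, suppose $(v,1)$ attains equality. The added tests give $a\in\mathbb Z^D$ with $\|v-a\|_\infty<\tau$. For each clause, (1) then puts $\langle\ell,a\rangle$ at distance less than $\tau(1+\|\ell\|_1)\le1$ from the integer $\rho+\pi(h+Aj)$. The two are therefore equal, so $a$ passes every test and the formula is satisfiable.

**Sizes.** Let $s$ be the least integer such that the core has at most $s^{\gamma\alpha/(\alpha+\beta)}$ positives and at most $s^{\gamma\beta/(\alpha+\beta)}$ negatives. The core has at most $2^{o(\nu)}A$ positives and exactly $2B+1$ negatives. Hence $N_0\le s^\gamma=2^{\nu/D+o(\nu)}$.

Multiply all samples by $A/\tau$ and by the product of all the primes. Their coordinates become integers with $O(\nu)=O(\log s)$ bits.

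Pad the classes to the required sizes with positive copies of $\Lambda e_d$ and negative copies of $-\Lambda e_d$. Choose $\Lambda=2^{O(\nu)}$ so that all new pairs are ranked correctly at every $(a,1)$ with $a\in\{0,\dots,U-1\}^D$. Padding never lowers the loss. So $k\le N_0\le s^\gamma$, and $k^\star=N_0/2-T$ if and only if the formula is satisfiable.

Building and solving the instance takes
$$2^{o(\nu)}\big(s^{\max\{\alpha,\beta\}}+s^{\gamma D-\varepsilon}\big)$$
time. Since $s^{\gamma D}=2^{\nu+o(\nu)}$, this is $O(2^{(1-\varepsilon')\nu})$ for some $\varepsilon'>0$ that does not depend on the exponent $c$ in the number of clauses. ∎

**Remark.** Zhou and Skiena state that $N\log N$ is optimal in the plane for algebraic computation trees. That cannot hold when both classes grow, so Theorem 1 is needed for $d=2$ as well. The angular order of the vectors $\pm(x_i^+-x_j^-)$ is fixed by the signs of $O(N^2)$ polynomials of degree at most two in $2n$ variables. Hence only $n^{O(n)}$ orders occur (Warren 1968). By Fredman (1976), $M$ items whose order lies in a known family $\Gamma$ can be sorted with $\log_2|\Gamma|+2M$ comparisons. This gives trees of depth $O(N+n\log n)$ for planar LAO.

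## 4 Proposed methods for LAO

We first replace strict inequalities by closed ones. Fix $\sigma\in\{\pm1\}$ and $\eta>0$, and define the multisets
$$P=\{x_i^+-\sigma\eta e_d\},\qquad Q=\{x_j^-\},\qquad Z=\{p-q:p\in P,\ q\in Q\}.$$
The multiset $Z$ is not stored. Put
$$V(w)=\{z\in Z:\langle w,z\rangle<0\},\qquad L(w)=|V(w)|,\qquad F_0=\{w:w_d=\sigma\}.$$

On $F_0$, the function $L$ counts the pairs with margin less than $\eta$, so $L\ge\operatorname{loss}$. The optimal classifiers form an open set that is closed under positive scaling. One of them therefore lies in $F_0$ for some $\sigma$, and for all small $\eta$ it has $L=k^\star$. So it suffices to minimize $L$ on $F_0$ for both signs.

We treat $\eta$ as a positive infinitesimal. Every number computed below is a rational function of $\eta$ of bounded degree, so this costs a constant factor. At the end we substitute a real $\eta$ below all positive roots of the numerators and denominators encountered. Cauchy's root bound supplies such a value.

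### 4.1 A simple branching rule

A *flat* is a nonempty affine subspace of $F_0$.

**Lemma 2.** Let $F$ be a flat, and suppose $u\in F$ does not minimize $L$ on $F$. Then for some $z\in V(u)$, the set $F\cap z^\perp$ is a flat of dimension $\dim F-1$ that contains a minimizer of $L$ on $F$.

*Proof.* Let $v$ be a minimizer. The set $V(u)\setminus V(v)$ is nonempty. For each $z$ in it, the function $\lambda\mapsto\langle(1-\lambda)v+\lambda u,z\rangle$ is nonnegative at $0$ and negative at $1$. It therefore has a unique root in $[0,1)$.

Choose $z$ with the least root, and let $v'$ be the corresponding point. Constraints that hold at both $u$ and $v$ hold at $v'$ by convexity. Those in $V(u)\setminus V(v)$ hold at $v'$ by the choice of $z$. Hence $V(v')\subseteq V(v)$. Finally, $\langle\cdot,z\rangle$ is nonconstant on $F$ and vanishes at $v'$. ∎

If $L(u)=O(k)$, the lemma lowers the dimension at the price of $O(k)$ branches. The remaining task is to find such a point in every flat without listing $Z$.

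### 4.2 AUC-branch

Fix an integer budget $K\ge1$. Call $c\in\mathbb R^d$ a *cut* if $\langle w,c\rangle\ge0$ for every $w$ with $L(w)\le K$. Given a threshold $m>K$, call $u$ an *anchor* if $L(u)<m$.

**Definition 1.** A deterministic procedure with input $w$ is *parallel linear* if it reads $w$ only through signs of linear forms, requested in $\tilde O(1)$ batches. Each batch may depend on the data and on earlier answers. Its *work* is its total running time.

- A *lister* is a parallel linear procedure that returns $\min\{2m,L(w)\}$ members of $V(w)$.
- A *separator* is a parallel linear procedure that either correctly declares $w$ an anchor or returns a cut $c$ with $\langle w,c\rangle<0$.

Sorting $s$ points by score is parallel linear with work $\tilde O(s)$, using a sorting network (Batcher 1968). All work bounds below are polynomial in $n$.

**Lemma 3.** Let $m=(2d+2)K+1$. A lister with work $W\ge K$ gives a separator with work $O(W)$.

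*Proof.* If the lister returns fewer than $m$ vectors, then $w$ is an anchor. Otherwise return a center $c$ of the listed vectors. It lies in their convex hull, so $\langle w,c\rangle<0$.

Suppose $\langle w',c\rangle<0$. The halfspace $\{y:\langle w',y\rangle\le\langle w',c\rangle\}$ contains at least $m/(2d+2)>K$ listed vectors. All of them lie in $V(w')$, so $L(w')>K$. Thus $c$ is a cut. ∎

**Lemma 4 (Finding an anchor).** Suppose we have a separator with work $W$, for any threshold $m$. Given a flat $F$, in $\tilde O(W)$ time we can either find an anchor in $F$ or certify that $L>K$ throughout $F$.

*Proof.* A *refutation* of $F$ is a set of cuts $c$ such that no $w\in F$ satisfies all the inequalities $\langle w,c\rangle\ge0$. It certifies that $L>K$ on $F$. By induction on $j=\dim F$, we find an anchor or a refutation of size $\tilde O(1)$. For $j=0$, run the separator.

For $j\ge1$, maintain a set $S$ of cuts, initially empty, and the convex set
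$$\Pi=\{w\in F:\langle w,c\rangle\ge0\text{ for all }c\in S\}.$$
If $\Pi$ ever becomes empty, return $S$. We will have $|S|=\tilde O(1)$, so testing emptiness and finding a point of $\Pi$ take $\tilde O(1)$ time.

To *probe* a hyperplane $G$ of $F$, call the procedure recursively on $G$. If it finds an anchor, stop and return that anchor. Otherwise add its refutation to $S$. After this, $\Pi$ avoids $G$.

We now simulate the separator on all points of $\Pi$ at once. Consider one batch of linear forms. A form that is constant on $F$ has a known sign. Every other form defines a hyperplane of $F$.

Compute a cutting (F2) of the hyperplanes whose signs are still unknown. Probe the $O(1)$ hyperplanes spanned by the facets of its simplices. Since $\Pi$ is convex and avoids all of these, it lies in the interior of one simplex. Any point of $\Pi$ identifies that simplex. At least half of the unknown forms have constant sign in its interior.

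Repeating this step resolves the batch with $O(\log n)$ probes and $\tilde O(W)$ further time. Resolved signs remain valid because $\Pi$ only shrinks.

When the simulation ends, the separator has the same output for every $w\in\Pi$. If it declares an anchor, return any point of $\Pi$. Otherwise it returns a cut that every point of $\Pi$ violates. Adding this cut to $S$ gives a refutation.

There are $\tilde O(1)$ probes in all. The time satisfies $T_j\le\tilde O(1)\,T_{j-1}+\tilde O(W)$, and the size of a refutation grows by a factor $\tilde O(1)$ per dimension. Since $j<d$, both bounds follow. ∎

Until Section 4.4 we take $m=(2d+2)K+1$ and assume a lister with work $W\ge K$.

**Lemma 5 (Solving a line).** Let $F$ be a line with an anchor $u$. In $\tilde O(W)$ time we can find a point of $F$ together with its value of $L$. This point minimizes $L$ on $F$ whenever $\min_FL\le K$.

*Proof.* By Lemma 2, some minimizer is $u$ or one of the fewer than $m$ points $F\cap z^\perp$ with $z\in V(u)$. Treat the two sides of $u$ separately. Let $u=u_0,u_1,\dots,u_s$ be the candidates on one side, in order.

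The lister decides whether $L(u_i)<2m$. By bisection, find $i$ such that $L(u_i)<2m$ and either $i=s$ or $L(u_{i+1})\ge2m$. Finding such an index does not require monotonicity.

If $i<s$, more than $m$ constraints hold at $u$ and fail at $u_{i+1}$. They fail at all later candidates too, so we discard every candidate after $u_i$.

For $j\le i$, convexity gives $V(u_j)\subseteq V(u)\cup V(u_i)$. This union has fewer than $3m$ members, and the lister supplies them. Sorting their roots along $F$ and sweeping gives all the values $L(u_j)$. ∎

> **Algorithm 1: AUC-branch$(F)$**
>
> 1. Find an anchor $u\in F$ by Lemma 4. If a refutation is found, return nothing.
> 2. If $F$ is a line, return the point given by Lemma 5.
> 3. List $V(u)$. For each $z\in V(u)$ such that $F\cap z^\perp$ is nonempty, call AUC-branch$(F\cap z^\perp)$.
> 4. Return the best of $u$ and the points returned in step 3, with its value of $L$.

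**Lemma 6.** AUC-branch$(F_0)$ takes $\tilde O(K^{d-2}W)$ time. It returns a minimizer of $L$ on $F_0$ whenever the minimum is at most $K$.

*Proof.* A flat with $\min_FL\le K$ has no refutation, so step 1 finds an anchor. Correctness then follows from Lemmas 2 and 5 by induction on the dimension. The recursion has depth $d-2$, and each call has fewer than $m$ children. Each call costs $\tilde O(W)$ by Lemmas 3–5. ∎

We run the algorithm for $K=1,2,4,\dots$ with both signs $\sigma$. We stop at the first $K$ for which a returned point has $L\le K$. At that stage $k^\star\le K<2k$, so the best returned point solves LAO.

Sorting all of $P\cup Q$ by score gives a lister with $W=\tilde O(n+K)$. This already solves the planar problem in $\tilde O(n+k)$ time.

### 4.3 Generalization to $\mathbb R^d$

For $d\ge3$ there are many calls, and we cannot afford to read all samples in each. It is enough to retrieve the lowest positives and the highest negatives.

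**Lemma 7 (Selection).** Let $X$ be a multiset of at most $n$ points, and let $M\ge1$. There is a parallel linear procedure that returns $\min\{M,|X|\}$ points of lowest score, with ties broken arbitrarily, at the following cost.

(a) For $d\le3$, the preprocessing time is $\tilde O(n)$ and the work is $\tilde O(M)$.

(b) For $d\ge4$, any fixed $\delta>0$ and any integer $g\in[2,n]$, the preprocessing time is $\tilde O(ng^{t-1+\delta})$ and the work is $\tilde O(M+(n/g)^{1-1/t+\delta})$.

The supplementary section proves this lemma.

**Theorem 2 (Exact algorithm).** LAO can be solved deterministically in time
$$\tilde O(n+k^{d-1})\qquad\text{for }d\in\{2,3\}.$$
For fixed $d\ge4$ and $\delta>0$, it can be solved deterministically in time
$$\tilde O(k^{d-1})+O\Big(n^{1+\delta}+n^\delta\,(nk^{d-2})^{t/(t+1)}\Big).$$

*Proof.* Apply Lemma 7 with $M=2m$ to $P$ and to $-Q$. This gives the lowest positives $P'$ and the highest negatives $Q'$. Sort $P'\cup Q'$ and list violated pairs of $P'\times Q'$, stopping after $M$ of them.

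We check that this is a lister. Suppose a violated pair $(p,q)$ lies outside $P'\times Q'$, say with $p\notin P'$. Then $|P'|=M$, and every point of $P'$ scores strictly below the highest point of $Q'$. So $P'\times Q'$ already contains $M$ violated pairs. The case $q\notin Q'$ is symmetric.

For $d\le3$ we have $W=\tilde O(K)$, and Lemma 6 gives the claim.

For $d\ge4$, put $J=K^{d-2}$. The stage with budget $K$ costs
$$\tilde O\big(ng^{t-1+\delta}+J(n/g)^{1-1/t+\delta}+JK\big).$$
Let $g_0=(J^t/n)^{1/(t^2-1)}$, so that
$$ng_0^{t-1}=J(n/g_0)^{1-1/t}=(nJ)^{t/(t+1)}.$$
Take $g$ to be the integer in $[2,n]$ nearest to $g_0$. There are three cases.

- If $2\le g_0\le n$, the first two terms are $O(n^\delta(nJ)^{t/(t+1)})$.
- If $g_0<2$, then $J=O(n^{1/t})$, and both terms are $O(n^{1+\delta})$.
- If $g_0>n$, the first term is at most $n^\delta(nJ)^{t/(t+1)}$ and the second is $J$.

Sum over the $O(\log n)$ budgets $K<2k$. Using $\delta/2$ in place of $\delta$ absorbs the logarithms in the terms that contain $n^\delta$. ∎

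We have $(nk^{d-2})^{t/(t+1)}\le k^{d-1}$ exactly when $k\ge n^{t/(d-1+t)}$. For $d\ge4$ this exponent is at most $t/(3t-1)\le2/5$. So for $d\le3$, or for $k\ge n^{2/5}$, the running time is $O(n^\delta(n+k^{d-1}))$, which matches Theorem 1. At the other end, for $d\ge4$ and $k\le n^{1/(t(d-2))}$, the time is $O(n^{1+\delta})$.

### 4.4 Approximation in near-linear time

When $k$ is much larger than $n$, even listing the violated pairs is expensive. The product structure of $Z$ lets us compute a cut from the samples directly.

**Theorem 3 (Approximation).** For fixed $d$ and $0<\varepsilon\le1$, a randomized algorithm running in $\tilde O(n/\varepsilon^{d-1})$ time finds $w$ with $\operatorname{loss}(w)\le(1+\varepsilon)k^\star$, with probability at least $1-1/n$.

*Proof.* **A separator with work $\tilde O(n)$.** Use the threshold
$$m=\lceil 2(2d+2)^2(1+\log_2n)K\rceil+1.$$
Sort all samples by score and count the violated pairs of each positive. If $L(w)<m$, declare an anchor.

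Otherwise group the positives by the interval $[2^j,2^{j+1})$ containing their count. Some group $P'$ accounts for at least $L(w)/(1+\log_2n)$ violated pairs. Let $Q'$ be the $2^j$ highest negatives, for this group's $j$. Every pair in $P'\times Q'$ is violated, and $|P'||Q'|>(2d+2)^2K$.

Return $c=c_P-c_Q$, where $c_P$ and $c_Q$ are centers of $P'$ and $Q'$. Then $\langle w,c\rangle<0$ by convexity. Suppose $\langle w',c\rangle<0$. Under $w'$, at least $|P'|/(2d+2)$ positives score at most $\langle w',c_P\rangle$. At least $|Q'|/(2d+2)$ negatives score at least $\langle w',c_Q\rangle$. Hence $L(w')>K$, and $c$ is a cut.

**Sampling the branches.** Put $\Delta=\varepsilon K/(4d)$. In each flat, apply Lemma 4 and record the anchor $u$ if one is found. If the flat has positive dimension and $V(u)\ne\emptyset$, draw $\Theta((m/\Delta)\log n)=\tilde O(1/\varepsilon)$ uniform members $z$ of $V(u)$. Recurse on each nonempty $F\cap z^\perp$.

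After sorting by score, prefix sums give each draw in $O(\log n)$ time. There are $\tilde O(\varepsilon^{-(d-1)})$ calls, each costing $\tilde O(n)$. Run this for both signs $\sigma$ and all powers of two $K\le4N$, and return the best recorded anchor.

**Correctness.** Suppose $F$ contains a point $v$ with $L(v)\le K$. Then an anchor $u$ is found. If $|V(u)\setminus V(v)|\le\Delta$, then $L(u)\le L(v)+\Delta$. This case always holds when $F$ is a point.

Otherwise order $V(u)\setminus V(v)$ by the roots in the proof of Lemma 2. For each of the first $\lfloor\Delta\rfloor+1$ members $z$, the segment from $v$ to $u$ meets $z^\perp$ at a point with $L\le L(v)+\Delta$. The sample includes one of these members with probability at least $1-1/(dn)$.

Follow one such branch from an optimal point. If $k^\star\ge1$, consider the budget with $2k^\star\le K<4k^\star$. The total increase in $L$ is at most $d\Delta\le\varepsilon k^\star$, so the condition $L(v)\le K$ holds at every level. If $k^\star=0$, consider $K=1$. Then $\Delta<1$, and the integer $L$ never increases. ∎

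## 5 Conclusion and future work

The cost of exact linear AUC optimization is governed by the number of samples and the number of misranked pairs. For $d\le3$, and for $k\ge n^{2/5}$ in any fixed dimension, it is $n+k^{d-1}$ up to arbitrarily small polynomial factors. The upper bound is unconditional, and the lower bound rests on the CNF-SAT hypothesis.

We do not know whether the term $(nk^{d-2})^{t/(t+1)}$ is necessary for $d\ge4$. We also do not know whether Theorem 3 can be improved to $\tilde O(n+\varepsilon^{-(d-1)})$. We have not implemented the algorithms, and their logarithmic factors grow with $d$, so a practical version would need a simpler way to find anchors.

## Supplementary: The proof of Lemma 7

Merge equal points of $X$ and keep their multiplicities. The $M$ lowest distinct points, sorted and expanded, give the $M$ lowest points of the multiset. So assume the points are distinct. We may also assume $|X|>M$, since otherwise we return all of $X$.

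**Step 1: One lowest point.** For $d\le3$ use (F3). For $d\ge4$ we recall Clarkson's (1988) structure, to show that it too uses only linear sign tests.

Given $s$ points, take a $(1/r)$-net $R$ for open halfspaces, where $r$ is a large constant. By the upper bound theorem, the normal fan of $\operatorname{conv}R$ can be refined into $O((r\log r)^t)$ cones with $d$ generators each. If the hull is lower-dimensional, combine its fan with the orthants of the orthogonal complement.

In each cone, a single point $y\in R$ has the lowest score in $R$ for all directions. A point that scores below $y$ for some direction in the cone also does so for one of its generators. For each generator, the open halfspace below $y$ misses $R$, so it holds at most $s/r$ points. We recurse on these at most $ds/r$ points.

For large $r$ the construction takes $O(s^{t+\delta})$ time. A query locates $w$ in a cone and compares $y$ with the recursive answer. It uses $O(\log s)$ linear sign tests.

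**Step 2: The $M$ lowest points in a list of groups.** Split each group recursively into halves, and build the structure of Step 1 on every piece. Given a list of $B$ disjoint groups, repeat the following:

1. Find the lowest score in each piece of the list.
2. Keep the $M$ pieces with the lowest such scores, or all pieces if there are fewer.
3. Stop if all kept pieces are singletons. Otherwise split every kept piece that is not a singleton.

Discarding a piece is safe, because each of the $M$ kept pieces has a point at least as low as all of its points. There are $O(\log n)$ iterations, and the queries in one iteration run side by side. The procedure is therefore parallel linear with work $\tilde O(B+M)$.

Taking $X$ as a single group proves (a). It also proves (b) when $|X|\le g$.

**Step 3: Choosing the groups.** Let $d\ge4$ and $|X|>g$, and let $r$ be a large integer constant. Let $I$ be least with $gr^I\ge|X|$, and put $h_i=gr^{I-i}$. Build a tree with root $X$ by applying (F4) with class size $h_{i+1}$ to every node at level $i<I$.

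Each node has fewer than $2r$ children, and each leaf has between $g$ and $2g$ points. The leaves are the groups of Step 2. The total preprocessing time is $\tilde O(ng^{t-1+\delta})$. Close each simplex and clip it to a box containing $X$. Every non-root node then has an enclosing polytope with $O(1)$ vertices.

For a query $w$, order the data points and polytope vertices by score, breaking ties lexicographically by coordinates. This is the order by score under some slight perturbation $w'$ of $w$. Let $H$ be an open halfspace $\{y:\langle w',y\rangle<\theta\}$ that contains exactly $M$ data points and has no data point or vertex on its boundary. The halfspace $H$ is used only in the analysis.

Call a node *live* if all polytopes on its path from the root meet $H$. Every leaf that contains a data point of $H$ is live. Let $b_i$ be the number of live nodes at level $i$.

Consider a node at level $i$ with at most $h_{i+1}$ points in $H$. The polytope of each live child is crossed by the boundary of $H$ or contained in $H$. At most one is contained in $H$. So by (F4) the node has at most $\lambda=Cr^{1-1/t}$ live children, where $C$ depends only on $d$. At most $M/h_{i+1}$ nodes at level $i$ have more than $h_{i+1}$ points in $H$. Therefore
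$$b_{i+1}\le\lambda b_i+2rM/h_{i+1}.$$

Choose $r$ so that $\lambda\le\min\{r/2,\;r^{1-1/t+\delta}\}$. Induction gives $b_i\le\lambda^i+4rM/h_i$. Since $r^I\le rn/g$, every level has at most
$$B=\lceil\lambda^I\rceil+4rM=O\big((n/g)^{1-1/t+\delta}+M\big)$$
live nodes.

It remains to retain the live nodes without knowing $H$. For a node, take the lowest vertex of each polytope on its path from the root, and call the highest of these its *key*. A node is live exactly when its key lies in $H$. So live nodes precede all others in the order of keys.

Descend the tree one level at a time. At each level, sort the children of the retained nodes by key and retain the first $B$. By induction, every live node is retained. This descent is parallel linear with work $\tilde O(B)$. The retained leaves contain $M$ lowest points of $X$, and applying Step 2 to them proves (b). ∎
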